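# WHICH RANDOM CONSTRUCTIONS HAVE A SIMPLICITY BIAS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A huge model drawn at random among those that fit a sample often generalizes. One proposed explanation is that random construction favors simple functions, almost regardless of the building blocks. We determine when this is true, for uniformly random formulas over an arbitrary finite gate set and for deep finite-state networks with access to their input. We prove that (i) each gate set has two integers $q\geq1$ and $d\geq0$ such that unlimited overparameterization costs $\Theta(n^dq^n)$ examples on $n$ variables; (ii) typical functions have polynomial complexity if $q=1$ and exponential complexity otherwise, the latter happening exactly when the gates can compute arbitrarily long conjunctions into two values that they can never merge; (iii) if the gates can express every function, then the accuracy on a simple target settles at $1/r$, where the integer $r$ is the number of values that the gates cannot forget; and (iv) this ceiling is already present at quasi-polynomial size, for random search and for every optimizer that touches a small part of the model.

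## 1 INTRODUCTION

The simplest way to train a model is to draw it at random until it fits the data. Berchenko (2024) showed that this *naive algorithm* learns simple Boolean functions with AND/OR trees, however large the trees are. He argued that the cause is general: constructing a model uniformly at random differs from sampling a function uniformly at random, and should almost always favor simple functions. For deep narrow networks he pointed to a dynamical system that forgets its initial state, and conjectured that such ordered behavior is needed for generalization. Related proposals and experiments appear in Valle-Pérez et al. (2019) and Pakman et al. (2026).

The rigorous evidence concerns particular constructions. A bias towards simple functions is known for AND/OR trees (Lefmann & Savický, 1997; Chauvin et al., 2004; Genitrini et al., 2014; Broutin & Mailler, 2018), for implication trees (Fournier et al., 2012), and for expressions with an absorbing pattern (Koechlin et al., 2019). Random interpolating networks learn small teachers, with bounds that grow with the student (Buzaglo et al., 2024; Madhow & Wang, 2026). There are also negative examples. Uniform limits arise for some balanced formulas (Savický, 1990), reversible programs (Langdon, 2003), quasigroup formulas (Yashunsky, 2013) and chaotic networks (Mingard et al., 2025), and random search fails in wide matrix factorization (Alexander et al., 2025). These examples do not locate the boundary between the two behaviors, or say what lies between them.

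We classify all finite gate sets. The main finding is that **a huge random formula is a short random program applied to a uniformly random member of a fixed class of functions**. That class records what the gates cannot forget. It determines the learning curve up to a summable error, and the logarithm of its size is either polynomial or exponential in the number of variables. Expressive power does not decide the matter. Over the field with five elements, addition with squaring expresses the same functions as addition with cubing. The first gate set learns every small formula from few examples, and the second stays at chance.

Several tools are borrowed. Decomposing a large tree along its spine and trimming it follows the AND/OR literature above. Our description of the prior is modeled on Rosenblatt's (1960) theorem for random products in semigroups. Merging states is the subject of synchronizing automata (Černý, 1964), and unmergeable pairs appear as "separating relations" in Clark's (2013) study of mutations of formulas. The combination of lexicographic order with Higman's lemma is due to Aichinger (2010) and Aichinger et al. (2014). For groups, a gap in the number of computable functions goes back to Higman (1967).

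## 2 RESULTS

We treat formulas first, then other optimizers, and finally deep networks.

**Random formulas.** Fix a finite input alphabet $X$ and a finite set of values $A$, each with at least two elements. A *gate set* consists of finitely many gates $g:A^{k_g}\to A$, with all $k_g\geq1$ and some $k_g\geq2$, together with a nonempty set $\Lambda$ of maps $X\to A$.

A *formula* on $n$ variables is an ordered tree. Its internal nodes are labeled by gates of matching arity. Each leaf is labeled by a literal $\lambda(x_i)$, with $\lambda\in\Lambda$, or by a constant from $A$. The *size* $|F|$ is the number of gates. We use the same letter for a formula and for the function $X^n\to A$ that it computes. Berchenko's model, with the two constant leaves added, is one such gate set.

Let $P_{m,n}$ be the law of the function computed by a uniformly random formula of size $m$. In all estimates $n\geq2$. Implied constants, and the large constant $c$, depend only on the gate set; $c$ may change from line to line.

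```
Naive Algorithm.  Given a size m and a labeled sample:

    1. Draw a formula of size m uniformly at random.
    2. Output it if it reproduces every label.  Otherwise start again.
```

A *step* is a gate with one argument left open and the others filled by formulas. A *context* $T=T_1T_2\cdots T_t$ is a sequence of $t\geq0$ steps, each plugged into the open argument of the one before. Its *length* is $t$, and its size $|T|$ counts all of its gates. Filling the remaining hole with $F$ gives the formula $T[F]$.

At an input $x$, a context induces a map $T_x:A\to A$. All these maps lie in the monoid $M$ generated by the maps $g(a_1,\dots,\,\cdot\,,\dots,a_{k_g})$ with $a_i\in A$.

**Definition 1. Rank and wildness.** The *rank* of a gate set is $r=\min_{w\in M}|w(A)|$. Two values $u,v$ are *unmergeable* if $w(u)\neq w(v)$ for all $w\in M$. The gate set is *wild* if there are distinct $a,b\in X$ and unmergeable $u,v\in A$ such that, for every $k$, some formula equals $v$ at $(b,\dots,b)$ and $u$ on the rest of $\{a,b\}^k$. Otherwise it is *tame*.

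Call a value *recurrent* if every value can be mapped to it by some element of $M$. A formula is *anchored* if one of its leaves is a recurrent constant. A function $f$ is *admissible* if it has an anchored formula, and $L_f$ denotes the least size of one. For AND/OR formulas, anchoring costs at most one gate, since $f=f\wedge1$.

We will see that $P_{m,n}$ converges as $m\to\infty$ to a law $P_n$, whose support is exactly the set of admissible functions. The naive algorithm "at $m=\infty$" draws from $P_n$. For an admissible target, its output law is the limit of the output laws at finite $m$.

**Theorem 1 (The price of overparameterization)** *Every gate set has integers $q\geq1$ and $d\geq0$, with $q=1$ if and only if it is tame, such that the following hold with $D_n=n^dq^n$. The sample consists of $s$ independent inputs from a law $\mu$, labeled by an admissible $f$, and error is measured under $\mu$.*

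*(i) At $m=\infty$, for every $\mu$ and $f$, the error is at most $\epsilon$ with probability at least $1-\delta$ if*
$$s\geq\frac c\epsilon\Big(D_n+(L_f+1)\log n+\log\frac1\delta\Big).$$

*(ii) Suppose that $D_n$ is unbounded, $n$ is large and $\epsilon\leq1/4$. There is a law $\mu$ such that at $m=\infty$, for every $f$, the expected error is at least $\epsilon$ whenever $s\leq D_n/(c\epsilon)$.*

*(iii) Let $\hat f\sim P_n$. If the gate set is tame, then $\mathbb E L_{\hat f}\leq n^c$. If it is wild, then with probability tending to one every formula for $\hat f$ has size at least $D_n/(c\log n)$.*

*(iv) If the gate set is tame, then the conclusion of (i) holds at every finite $m$ for which $f$ has a formula of size $m$, provided that*
$$s\geq\frac c\epsilon\Big((n^d+L_f)\log n+\log\frac1\delta\Big).$$

*Remark*: The term $L_f\log n$ is the cost of describing the target. The term $D_n$ is paid even when the target is constant. Rank one gives $D_n=1$.

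The proof occupies the next two parts.

**The shape of the prior.** Take an element of $M$ whose image has size $r$, written as a nonempty product of generators. Some power $e$ of it is idempotent. Put $U=e(A)$, so that $|U|=r$ and $e$ fixes $U$ pointwise. Let $E$ be a context inducing $e$ whose filled arguments are constant leaves, and let $j\geq1$ be its length, which is also its size. Fix $u_0\in U$.

Every $w\in M$ is injective on $U$, since otherwise $we$ would have a smaller image. Thus each context $T$ gives a family $h_T=(eT_x|_U)_{x\in X^n}$ of permutations of $U$. Define
$$H_n=\{h_T: T\text{ a context}\},\qquad \mathcal V_n=\{e\circ F: F\text{ a formula}\}.$$
The class $\mathcal V_n$ consists of all computable functions with values in $U$. Both families are closed under substituting a letter of $X$ for a variable, and under renaming variables or adding unused ones.

**Lemma 1** *(a) $H_n$ is a group, and it acts transitively on $\mathcal V_n$ by $(hV)(x)=h_x(V(x))$.*

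*(b) A function $f$ is admissible if and only if $f=T[u_0]$ for some context $T$. One can take $|T|\leq L_f+O(1)$.*

*(c) The constant $u_0$ has a formula of every size at least $j$.*

*Proof.* (a) We have $h_Th_{T'}=h_{TET'}$, and a nonempty subset of a finite group that is closed under products is a group. Also $h_TV=ET[V]\in\mathcal V_n$. Given $V,V'\in\mathcal V_n$, take a gate $g$ of arity at least two and put
$$T_1=g(\square,V',u_0,\dots,u_0),\qquad T_2=g(V,\square,u_0,\dots,u_0).$$
Then $T_1[V]=T_2[V']$, so $h_{T_1}V=h_{T_2}V'$. Since $h_{T_2}^{r!}$ is the identity,
$$(ET_2)^{r!-1}ET_1[V]=V'.\tag{1}$$

(b) Any value can be moved into $U$ by $e$, and then to $u_0$ by (1). So $u_0$ is recurrent and $T[u_0]$ is anchored. Conversely, a recurrent constant leaf can be replaced by $W[u_0]$ for a context $W$ of bounded size.

(c) For each $i\geq0$ take a context $W$ of size $i$ without variables. Since $EW$ permutes $U$, some $u\in U$ has $EW[u]=u_0$. ⊠

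For $S\subseteq X^n$, let $N(S)$ be the number of restrictions of members of $\mathcal V_n$ to $S$. Say that $x$ is *free over* $S$ if two members of $\mathcal V_n$ agree on $S$ and differ at $x$.

The group $H_n$ acts at each input separately, so it also acts transitively on restrictions. Hence a uniform member of $\mathcal V_n$ has a uniformly distributed restriction to $S$, and all restrictions to $S$ have the same number of extensions to $x$. Therefore
$$\frac{N(S\cup\{x\})}{N(S)}\in\{2,\dots,r\}\ \text{ if $x$ is free over $S$, and the ratio is $1$ otherwise.}\tag{2}$$

We need two counting lemmas, proved in the appendix. Let $t_m$ be the number of formulas of size $m$.

**Lemma 2** *There are $\rho\in[n^{-c},1]$ and $\tau=\Theta(n)$ such that:*

*(a) $Q(F)=\rho^{|F|}/\tau$ is a probability law on formulas, and $\nu(T)=\rho^{|T|}$ is a probability law on steps. Under $\nu$, given the gate and the open position, the filled arguments are independent with law $Q$.*

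*(b) For fixed $n$ and $i$, $t_{m-i}/t_m\to\rho^i$ as $m\to\infty$. For all $0\leq i\leq m$, $t_{m-i}/t_m\geq\rho^i/c$.*

In particular, there are at most $\tau\rho^{-K}\leq n^{c(K+1)}$ formulas of size at most $K$.

**Lemma 3** *Let $\Gamma$ be a nonempty set of formulas with a common size $\kappa\geq1$.*

*(a) The formulas of size $m$ that have a subformula in $\Gamma$ can be partitioned into classes of the form $\{T[\gamma]:\gamma\in\Gamma\}$.*

*(b) Put $\eta=n^{-c\kappa}$. For $m\geq1$, the fraction of formulas of size $m$ with at most $\eta m$ occurrences of members of $\Gamma$ is $O(m^{3/2})\exp(-\eta m)$.*

Now draw independent steps $T_1,T_2,\dots$ from $\nu$ and group them into consecutive blocks of $j$. Let $C$ be their product up to and including the first block that is identical to $E$. Let $\mathcal C$ be the set of possible values of $C$. No member of $\mathcal C$ is a prefix of another. A member $T$ has probability $\rho^{|T|}$, and the expected length of $C$ is $j\rho^{-j}$.

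**Proposition 1** *The laws $P_{m,n}$ converge to the law $P_n$ of $C[V]$, where $V$ is uniform on $\mathcal V_n$ and independent of $C$. For every context $T$ and every $\mathcal W\subseteq\mathcal V_n$,*
$$P_n\big(\{T[V]:V\in\mathcal W\}\big)\geq\rho^{|T|+j}\,\frac{|\mathcal W|}{|\mathcal V_n|}.\tag{3}$$

*Proof.* Let $F_m$ be uniform of size $m$. By Lemma 1, every $V\in\mathcal V_n$ has the form $T[u_0]$, and so has formulas of all large sizes. Let $\Gamma$ contain one formula for each $V$, all of the same size. On a class $\{T[\gamma]\}$ from Lemma 3, the function $e\circ T[\gamma]=h_T\gamma$ runs through $\mathcal V_n$ exactly once. The fraction of formulas outside these classes tends to zero. Hence $e\circ F_m$ is asymptotically uniform on $\mathcal V_n$.

Fix a context $W$ that ends in $E$. The probability that $F_m$ has the form $W[F']$ is $t_{m-|W|}/t_m$, which tends to $\rho^{|W|}$. Given this event, $F'$ is uniform of its size, and $F_m$ computes $W[e\circ F']$, where $e\circ F'$ is asymptotically uniform.

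For distinct $W\in\mathcal C$ of size less than $m/2$, these events are disjoint. Indeed, two subformulas that each contain more than half of the gates are nested, so one context would be a prefix of the other. The limiting probabilities sum to one over $\mathcal C$, which proves the convergence. Taking $W=TE$ gives (3). ⊠

Together with Lemma 1, this shows that the support of $P_n$ is the set of admissible functions. It also gives the learning curve.

Fix an admissible target $f$, and let $Z(S)$ be the $P_n$-probability of agreeing with $f$ on $S$. Put
$$\alpha(S,x)=\frac{Z(S\cup\{x\})}{Z(S)},\qquad\beta(S,x)=\frac{N(S)}{N(S\cup\{x\})}.$$
Thus $\alpha(S,x)$ is the probability that the naive algorithm, trained on $S$ at $m=\infty$, is right at $x$. The number $\beta(S,x)$ does not depend on the target.

**Theorem 2 (The learning curve)** *For all $S$ and $x$,*
$$n^{-c(L_f+1)}\leq Z(S)N(S)\leq1\qquad\text{and}\qquad\alpha(S,x)\leq\beta(S,x).$$
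*For every sequence of inputs $x^1,x^2,\dots$, with $S_t=\{x^1,\dots,x^{t-1}\}$,*
$$\sum_t\big(\beta(S_t,x^t)-\alpha(S_t,x^t)\big)\leq c(L_f+1)\log n.$$

*Proof.* Condition on $C$. Each $C_x$ is injective on $U$, so at most one restriction of $V$ to $S$ makes $C[V]$ agree with $f$ on $S$. Each restriction has probability $1/N(S)$. Hence $Z(S)=R(S)/N(S)$, where
$$R(S)=\Pr_C\big(\text{some }V\in\mathcal V_n\text{ has }C[V]=f\text{ on }S\big).$$
The function $R$ is non-increasing in $S$. So $\alpha/\beta=R(S\cup\{x\})/R(S)\leq1$, and
$$\beta-\alpha\leq1-\frac\alpha\beta\leq\log R(S)-\log R(S\cup\{x\}).$$

Write $f=T[u_0]$ as in Lemma 1(b). Applying (3) to the set of $V$ that equal $u_0$ on $S$ gives $R(S)\geq\rho^{|T|+j}\geq n^{-c(L_f+1)}$. The sum now telescopes, starting from $R(\emptyset)=1$. ⊠

Call a gate set *complete* if $X=A$, the identity belongs to $\Lambda$, and every operation on $A$ is a composition of gates and constants. In that case every function is admissible, and $L_f$ exceeds ordinary formula size by $O(1)$. To see this, take a binary operation $p$ that depends on its second argument and satisfies $p(y,u_0)=y$, and replace one leaf $y$ by a formula for $p(y,u_0)$. Moreover $N(S)=r^{|S|}$, so Theorem 2 takes a simple form.

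**Corollary 1 (The $1/r$ law)** *Consider a complete gate set, any target $f$, and distinct inputs $x^1,\dots,x^s$. At $m=\infty$, the probability of being right at an unseen input never exceeds $1/r$, and*
$$\frac1s\sum_{t=1}^s\alpha(S_t,x^t)\geq\frac1r-\frac{c(L_f+1)\log n}{s}.$$

*Remark*: The rank is computable in polynomial time from the gate tables. Whether a pair can be merged is a reachability question on $A^2$. Start from $A$ and keep merging a pair of the current image. When no pair can be merged, the image has exactly $r$ elements.

*Example 1.* Let $X=A=\mathbb F_5$. The gate sets $\{y+z,\ y^2\}$ and $\{y+z,\ y^3\}$ are both complete, because addition gives all scalar multiples and
$$2yz=(y+z)^2-y^2-z^2,\qquad3y^2=(y+1)^3-y^3-3y-1.$$
With squares, any two values can be translated to $\pm y$ and then merged, so $r=1$. With cubes, every generator of $M$ is a bijection, so $r=5$. In that case $P_n$ is the uniform law on all functions.

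*Example 2.* Learning can also stop strictly between chance and success. Let $X=A=\mathbb F_5^2$, with the gates addition, $\sigma(y,z)=(z,y^3)$ and $\pi(y,z)=(y+z,0)$.

This set is complete. Indeed $\pi\sigma-\pi=(y^3-y,0)$, whose second difference in $y$ is $(y,0)$. We then obtain $(z,0)$ and $\pi\sigma(y,0)=(y^3,0)$. By Example 1 we can place any function in the first coordinate, and $\sigma$ lets us do the same in the second.

Every generator of $M$ preserves the relation of differing in exactly one coordinate. So the five values $(y,0)$ are pairwise unmergeable, while $\pi$ has five values in its image. Thus $r=5$. On this 25-class problem, the accuracy for every simple target settles at 20%, five times chance, and further data cannot raise it on unseen inputs.

**Polynomial or exponential.** It remains to determine the size of $\mathcal V_n$. For $r=1$ it has one element, the gate set is tame, and we set $q=1$ and $d=0$.

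**Proposition 2** *If $r\geq2$, then $\log|\mathcal V_n|=\Theta(n^dq^n)$ for integers $q\geq1$ and $d\geq0$. The gate set is wild if and only if $q\geq2$.*

*Proof.* Order $X$, and order each $X^n$ lexicographically. Let $\mathcal L_n$ consist of the inputs that are free over the set of their predecessors. It contains the first input, since $\mathcal V_n$ contains $r\geq2$ constants. By (2),
$$2^{|\mathcal L_n|}\leq|\mathcal V_n|\leq r^{|\mathcal L_n|}.$$

The language $\mathcal L=\bigcup_{n\geq0}\mathcal L_n$ is closed under deleting a letter. For suppose that $V$ and $V'$ first differ at $x$, and substitute the letter $x_i$ for their $i$th variable. Inserting a fixed letter at a fixed position preserves lexicographic order. So the two new functions first differ at the word $x$ with its $i$th letter deleted.

Higman's lemma (1952) says that a set of words over a finite alphabet has finitely many minimal elements in the subsequence order. Hence $\mathcal L$ is defined by finitely many forbidden subsequences.

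Read a word from left to right, recording for each forbidden word the longest prefix that has occurred as a subsequence. Each letter either leaves the record unchanged or advances it, and it can advance only boundedly often. Sort the words of $\mathcal L$ by the sequence of letters that advance the record. This writes $\mathcal L$ as a finite disjoint union of sets
$$B_0^*a_1B_1^*\cdots a_tB_t^*,\qquad B_i\subseteq X,$$
in each of which every word factors uniquely. Such a set has generating function $z^t\prod_i(1-|B_i|z)^{-1}$. If the largest $|B_i|$ is $p\geq1$ and occurs $l$ times, the coefficients have order $n^{l-1}p^n$. If all $B_i$ are empty, the set is finite. Taking the dominant term gives $|\mathcal L_n|=\Theta(n^dq^n)$. By closure under deletion, $B^*\subseteq\mathcal L$ for some $B$ of size $q$.

Suppose $q\geq2$, and take $a<b$ in $B$. For every $k$, some $V,V'\in\mathcal V_k$ first differ at $(b,\dots,b)$. They agree on the rest of $\{a,b\}^k$. Choose $h\in H_k$ with $hV'=u_0$. Then $hV$ equals some $v\in U\setminus\{u_0\}$ at $(b,\dots,b)$ and $u_0$ on the rest of $\{a,b\}^k$. One $v$ serves for infinitely many $k$, and hence for all $k$, by substituting $b$ for surplus variables. Distinct elements of $U$ are unmergeable, so the gate set is wild.

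Conversely, let $a,b,u,v$ witness wildness, so that $e(u)\neq e(v)$. List $\{a,b\}^n$ by non-decreasing number of $b$'s. For each $y$ in the list, apply $e$ to the conjunction of the coordinates at which $y$ has a $b$. The result equals $e(v)$ at $y$ and $e(u)$ at all earlier points. Comparison with the constant $e(u)$ shows that $y$ is free over those points. By (2), $|\mathcal V_n|\geq2^{2^n}$, so $q\geq2$. ⊠

In the tame case, the members of $\mathcal V_n$ also have short formulas. The argument adapts the commutator decomposition used for nilpotent structures (Higman, 1967; Aichinger et al., 2018).

**Lemma 4** *For a tame gate set, every $h\in H_n$ is $h_T$ for a context of size $O(n^d)$. Consequently every $V\in\mathcal V_n$ has an anchored formula of size $O(n^d)$.*

*Proof.* We may assume $r\geq2$. Fix $a\in X$, and call $\{i:x_i\neq a\}$ the *support* of $x$. Call $h\in H_k$ *pure* if $h_x$ is the identity whenever some $x_i=a$.

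We claim that a nontrivial pure element has $k\leq d$. Choose $x^*$ and $u\in U$ with $h_{x^*}(u)\neq u$. For each $k$-subset $I$ of $\{1,\dots,n\}$, put $V_I(x)=h_{x_I}(u)$, and let $x^I$ equal $x^*$ on $I$ and $a$ elsewhere. Then $V_I(x^J)\neq u$ exactly when $I=J$. So each $x^I$ is free over the others, and $|\mathcal V_n|\geq2^{\binom nk}$ for all $n$. Proposition 2 gives $k\leq d$.

Now take any $h\in H_n$. Process all subsets $I$ of $\{1,\dots,n\}$ in order of non-decreasing size. We maintain that the current $h$ is the identity at every input whose support has been processed.

At stage $I$, let $h^I$ be the current $h$ with all variables outside $I$ set to $a$. It is pure in the variables of $I$, because the proper subsets of $I$ have been processed. Replace $h$ by $(h^I)^{-1}h$. This makes $h$ the identity at inputs with support $I$. It changes nothing at earlier supports, none of which contains $I$.

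At the end $h$ is the identity, so the original element is the product of the $h^I$. Only the $O(n^d)$ factors with $|I|\leq d$ can be nontrivial. Each comes from one of the finite groups $H_0,\dots,H_d$, and so has a context of bounded size. The last assertion follows from $\mathcal V_n=H_nu_0$. ⊠

One more lemma handles finite $m$.

**Lemma 5** *Let $S\subseteq X^n$ and $K\geq1$. Suppose that $f$, and each member of $\mathcal V_n$, agrees on $S$ with some anchored formula of size at most $K$. For $m\geq cK$, a random formula of size $m$ agrees with $f$ on $S$ with probability at least $n^{-O(K)}$.*

*Proof.* Let $m_0$ be a sufficiently large constant multiple of $K$, and let $F'$ be uniform of size $m-m_0$. The most likely restriction of $e\circ F'$ to $S$ has probability at least $1/N(S)$. By the hypothesis, $N(S)\leq n^{O(K)}$, and this restriction is that of a $U$-valued formula $V$ of size $O(K)$.

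Write $f=T[u_0]$ on $S$ with $|T|=O(K)$, and apply (1) with $V'=u_0$. The context
$$W=T(ET_2)^{r!-1}ET_1E$$
has size $O(K)$. Whenever $e\circ F'=V$ on $S$, we have $W[F']=f$ on $S$. By Lemma 1(c), we can enlarge a leaf $u_0$ of $T_1$ so that $|W|=m_0$ exactly. The required probability is therefore at least $(t_{m-m_0}/t_m)/N(S)$, and Lemma 2(b) applies. ⊠

*Proof of Theorem 1.* (i) and (iv). We use the standard bound for random search (see Berchenko, 2024; Buzaglo et al., 2024). Under any prior $P$, every sample is fitted with probability at least $P(f)$. A fixed function with error above $\epsilon$ fits a random sample with probability at most $(1-\epsilon)^s$. So the output has error above $\epsilon$ with probability at most $(1-\epsilon)^s/P(f)$.

For (i), bound $P_n(f)=Z(X^n)$ by Theorem 2 and Proposition 2. For (iv), apply Lemmas 4 and 5 with $S=X^n$ and $K=O(n^d+L_f)$. If $m<cK$, use $P_{m,n}(f)\geq1/t_m\geq n^{-O(K)}$ instead.

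(ii) Take an inclusion-minimal set $Y$ with $N(Y)=|\mathcal V_n|$. Then $|Y|\geq\log_r|\mathcal V_n|\geq D_n/c$. By minimality, each $x\in Y$ is free over $Y\setminus\{x\}$, and hence over every $S\subseteq Y\setminus\{x\}$. For such $S$, Theorem 2 and (2) give $\alpha(S,x)\leq1/2$.

As in Ehrenfeucht et al. (1989), let $\mu$ put mass $1-4\epsilon$ on one point of $Y$ and spread the rest evenly over the other points. The expected error is at least
$$\frac12\cdot4\epsilon\cdot\Big(1-\frac{4\epsilon s}{|Y|-1}\Big).$$
This is at least $\epsilon$ when $s\leq(|Y|-1)/(8\epsilon)$.

(iii) By Theorem 2, every function has $P_n$-probability at most $1/|\mathcal V_n|$. So $\hat f$ has a formula of size at most $K$ with probability at most $n^{c(K+1)}/|\mathcal V_n|$. This proves the wild case.

In the tame case we shorten $C[V]$. First consider a formula with law $Q$. Replace each maximal subformula of the form $E[F']$, among those rooted at a depth divisible by $j$, by an equivalent formula of size $O(n^d)$. Lemma 4 allows this.

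The path to a node that is kept, or to the root of a replaced subformula, is a context in which no block equals $E$. For a given context $T$, the expected number of nodes with path $T$ is $\sum_{F'}\rho^{|T|+|F'|}/\tau=\rho^{|T|}$. Summing over the contexts with no block $E$ gives
$$\sum_{t\geq0}\Pr(\text{the length of }C\text{ exceeds }t)=j\rho^{-j}.$$
So the shortened formula has expected size $O(n^d\rho^{-j})$.

Shorten every filled argument of every step of $C$ in this way. The length of $C$ is a stopping time with mean $j\rho^{-j}$, so by Wald's identity the expected total size is $O(n^d\rho^{-2j})\leq n^c$. Finally, use the anchored formula of Lemma 4 for $V$. ⊠

*Example 3.* **Every gate set on two values is tame.** If its rank is not one, then each gate is a bijection in each argument, so it is a parity or a negated parity. Formulas then compute sums modulo 2 of functions of single variables, and $\log|\mathcal V_n|=O(n)$.

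Three values suffice for wildness. On $X=A=\{0,1,2\}$ take the gates $\min(y,1)$ and $g$, where $g(2,2)=2$ and otherwise $g(y,z)=y+z\bmod2$. Every generator of $M$ permutes $\{0,1\}$. On $\{0,2\}$ the gate $g$ is a conjunction, and $\min(y,1)$ moves its result into $\{0,1\}$.

*Example 4.* Every exponent $d\geq1$ occurs with $q=1$. Let $X=A$ be the group of upper unitriangular $(d+1)\times(d+1)$ matrices over $\mathbb F_2$, with multiplication as the only gate. The entries of a product are polynomials of degree at most $d$ in the entries of the variables, so $\log|\mathcal V_n|=O(n^d)$. Multiplication by the commutator $[x_1,\dots,x_d]$ is a nontrivial pure element, with $a$ the identity matrix. The proof of Lemma 4 then gives the matching lower bound.

**Finite size and other optimizers.** The ceiling in Corollary 1 requires neither an infinite model nor training by random search.

Define a *sparse optimizer* as follows. It starts from a uniformly random formula of size $m$, and knows the shape of the tree and the training data. It may evaluate the current formula on the training inputs as often as it likes. It may read and overwrite the labels of at most $m^{0.99}$ nodes, chosen adaptively, while keeping the shape. Its computation and randomness are unrestricted.

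**Theorem 3 (The ceiling at finite size)** *Consider a complete gate set of rank $r$, a set $S$ of $s\geq1$ arbitrarily labeled inputs, and an input $x$. Suppose that some set $I$ of $k$ coordinates has $x_I\neq z_I$ for all $z\in S$, and that $m\geq s^cn^{ck^c}$. Train by the naive algorithm or by any sparse optimizer. Then each value in $A$ is output at $x$ with probability at most $1/r+\exp(-\sqrt m)$.*

*Remark*: For a uniformly random $x$, the first $k=\lceil\log_{|A|}(s/\delta)\rceil$ coordinates work with probability at least $1-\delta$, provided $k\leq n$. So a size $m=\exp((\log n)^{O(1)})$ imposes the ceiling for every polynomial sample size.

*Proof.* For $u\in U$, let $\gamma_u$ equal $u$ on inputs that agree with $x$ on $I$, and $u_0$ elsewhere. Treating $u$ as an extra variable, we can compute this function by a tree of unary and binary operations of depth $O(\log2k)$. Each such operation has a formula of bounded depth. Substituting constants for $u$ gives $r$ formulas with the same shape and a common size $1\leq\kappa\leq(2k)^{O(1)}$. Call them *switches*.

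For any context $T$, the formulas $T[\gamma_u]$ agree on $S$. They take $r$ distinct values at $x$, because $T_x$ is injective on $U$.

If $c$ is large, then $\eta\geq m^{-0.01}$ in Lemma 3. So all but a fraction $\zeta=O(m^{3/2})\exp(-m^{0.99})$ of the formulas contain more than $m^{0.99}$ switches. These occurrences are disjoint, since they have equal size.

*Naive algorithm.* At most $s$ coordinates suffice to distinguish the points of $S$. Any function on $S$ is therefore computed by a balanced case distinction of depth $O(\log2s)$, and so by an anchored formula of size $(2s)^{O(1)}$. By Lemma 5, the labels are fitted with probability at least $n^{-(2s)^{O(1)}}\geq\exp(-\sqrt m)$.

Each class of Lemma 3(a) either fits entirely or does not fit at all. At most one of its $r$ members has a prescribed value at $x$. So the conditional probability of that value is at most $1/r+\zeta\exp(\sqrt m)\leq1/r+\exp(-\sqrt m)$.

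*Sparse optimizer.* Fix the optimizer's random choices. Fix also everything about the initial formula except which switch occupies each switch position, and suppose there are more than $m^{0.99}$ such positions. All assignments of switches to positions are equally likely.

In every run, some position is never touched. It evaluates to $u_0$ on the training inputs throughout, whichever switch it holds. Changing the switch at the first untouched position therefore leaves the run unchanged. This partitions the assignments into classes of size $r$, each with final formulas $\{T[\gamma_u]:u\in U\}$ for some $T$. The probability of a prescribed value at $x$ is at most $1/r+\zeta$. ⊠

**Deep narrow networks.** Now let $A$ be the set of states of a hidden layer of fixed width and finite precision. Fix an initial state $a_0$ and finitely many *layer types* $g:A\times X^{k_g}\to A$, for example one for each setting of the weights. A *layer* is a type with each of its $k_g$ input wires attached to a variable or to a constant of $X$. These wires are skip connections from the input.

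A random network of depth $m$ applies $m$ independent uniform layers to $a_0$ and outputs the final state. Call a layer *constant* if it reads no variable. We assume:

- N1: some constant layer $T_0$ fixes $a_0$.
- N2: from every state, some sequence of constant layers leads to $a_0$.

Read "step" as layer, "formula" as network and "size" as depth. Let $M$ be generated by the constant layers, and regard every network as anchored. Definition 1 then applies unchanged.

**Theorem 4 (The same classification for deep networks)** *Under N1 and N2, the laws $P_{m,n}$ converge, and Theorems 1 and 2 hold for networks.*

*Proof.* By N2, some element of $M$ with an image of size $r$ has $a_0$ in its image. Its powers have the same image, so we can choose $e$ and $E$ with $u_0=a_0\in U$.

As before, $H_n$ is a group. Now $\mathcal V_n=H_nu_0$, so the action is transitive. For each $u\in U$, N2 gives an element of $H_0$ that takes $u$ to $u_0$, so $\mathcal V_n$ contains all constants in $U$. Equation (2), Proposition 2 and Lemma 4 use only these facts and the closure properties stated before Lemma 1. They remain valid.

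We next prove Proposition 1, with $\nu$ uniform on layers and $\rho\geq n^{-c}$ the reciprocal of their number. Applying a random layer defines a Markov chain on the finite set of network functions. Every such function is reachable from $u_0$. From every function we can return to $u_0$, by applying $E$ and then an element of $H_n$. So the chain is irreducible, and N1 makes it aperiodic. Hence $P_{m,n}$ converges to its stationary law $P_n$.

Read the layers of a stationary run backwards from the output. For each $t$, the function entering the last $t$ layers has law $P_n$ and is independent of those layers. The length of $C$ is a stopping time. So $P_n$ is the law of $C[f']=C[e\circ f']$, where $f'\sim P_n$ is independent of $C$.

It follows that the law of $e\circ f'$ is stationary for the walk $V\mapsto h_CV$ on $\mathcal V_n$. This walk moves by permutations, so it is doubly stochastic. To see that it is irreducible, write any $V\in\mathcal V_n$ as $h_Tu_0$. Append copies of $T_0$ at the inner end of $T$ until its length is divisible by $j$. Then $TE=C_1\cdots C_t$ with all $C_i\in\mathcal C$, and $V=h_{C_1}\cdots h_{C_t}u_0$. Thus the permutations $h_C$ generate a transitive group, and $e\circ f'$ is uniform. Prescribing the last layers to be $TE$ gives (3).

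Theorem 2 and parts (i) and (ii) of Theorem 1 follow as before. So does the wild case of (iii), since there are at most $n^{c(K+1)}$ networks of depth at most $K$. In the tame case, $C[V]$ has a network of expected depth $j\rho^{-j}+O(n^d)$.

For (iv), write $f=T[u_0]$ with $|T|=L_f$, and let $m_0$ be a large constant multiple of $n^d+L_f$. If $m<m_0$, then $P_{m,n}(f)\geq\rho^m$. Otherwise let $V$ be the most likely value of $e\circ F'$ at depth $m-m_0$. Lemma 4 gives a context $W$ of size $O(n^d)$ with $EW[V]=u_0$. Choose $i$ so that $TT_0^iEWE$ has length $m_0$. Prescribing these last layers gives $P_{m,n}(f)\geq\rho^{m_0}/|\mathcal V_n|$, as required. ⊠

*Example 5.* Let $X=\{0,1\}$, let the state be three bits $R_1,R_2,R_3$, and start from zero. A layer adds to one bit, modulo 2, the product of two other wires. Each of these is another state bit, an input bit or a constant. All layers are reversible, so $r=8$.

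Ben-Or & Cleve (1992) showed that such instructions compose to $R_i\leftarrow R_i+R_l\,p(x)$, for any polynomial $p$ and any $l\neq i$, leaving the other bits unchanged. Flipping $R_l$, repeating and flipping it back adds $p(x)$ to $R_i$. So every function is computable, $P_n$ is uniform, and nothing is learned.

Now allow one more layer type, which sets $R_1$ to zero. The existing layers can swap bits, so the rank falls to one. The class of computable functions is unchanged. Yet $O((L_f+1)\log n)$ examples now suffice for any fixed $\epsilon$ and $\delta$, at every depth $m\geq L_f$.

## 3 DISCUSSION

**How universal is simplicity bias?** For uniformly random formulas on two values, it holds for every gate set. On three or more values it can fail, and Theorem 1 identifies all the failures. When it fails, the Shannon effect returns in an exponential form. No finite gate set makes the cost of overparameterization grow like $n^{\log n}$ or $2^{\sqrt n}$.

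**Trees and deep networks share a mechanism.** The spine of a large random formula is a deep narrow network, and both models are governed by what that network forgets. Rank one is the finite-state analogue of the ordered phase. For complete gate sets, Corollary 1 confirms the corresponding form of Berchenko's conjecture: order is necessary and sufficient for learning simple targets. Example 4 shows why completeness matters. A system that forgets nothing can still learn, if what it can compute is limited.

**Training.** Theorem 3 extends the ceiling beyond random search. An optimizer that leaves a single switch untouched cannot determine the prediction at $x$, and the training outputs do not reveal how that switch is set. The theorem does not cover optimizers that read the whole model or prune it.

**Scope and open questions.** The results concern finite sets of values, uniformly random tree shapes, and networks with skip connections from the input. Balanced trees can behave differently (Savický, 1990), and real-valued networks are not covered.

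The restriction to admissible targets cannot be dropped. Adjoin to a wild gate set a new value that absorbs every gate. The rank becomes one and the prior concentrates on that constant, yet conditioning on ordinary labels recovers the wild model.

We do not know whether tameness is decidable for incomplete gate sets, or whether polynomial size suffices in Theorem 3 for random test inputs.

## A APPENDIX

Both counting lemmas are standard in method. We include proofs because the estimates must be uniform in $n$.

*Proof of Lemma 2.* Let $\ell=|\Lambda|n+|A|$ be the number of leaf labels, $G$ the number of gates in the gate set, and $k$ the largest arity. Put $\phi(y)=\sum_gy^{k_g}$. The series $y(z)=\sum_mt_mz^m$ satisfies $y=\ell+z\phi(y)$.

On $[\ell,\infty)$, the function $(y-\ell)\phi'(y)-\phi(y)$ starts negative and increases to infinity. Let $\tau$ be its zero, and put
$$\rho=\frac1{\phi'(\tau)}=\frac{\tau-\ell}{\phi(\tau)}.$$
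The ratio $\tau/(\tau-\ell)=\tau\phi'(\tau)/\phi(\tau)$ is the mean arity under the weights $\tau^{k_g}$. It lies in $[1+1/G,\,k]$, because $\tau\geq1$. Hence $\ell$, $\tau$ and $\tau-\ell$ are all $\Theta(n)$, and $n^{-c}\leq\rho\leq1$.

Let $\xi_1,\xi_2,\dots$ be independent with probability generating function $\phi(\ell+(\tau-\ell)z)/\phi(\tau)$. They have mean one. They take each of the values $0,\dots,k$ with a probability bounded below independently of $n$. Lagrange inversion gives, for $m\geq1$,
$$t_m\rho^m=\frac{\rho^m}m\,[w^{m-1}]\,\phi(\ell+w)^m=\frac{\tau-\ell}m\Pr(\xi_1+\dots+\xi_m=m-1).$$
By the local central limit theorem, the last probability is asymptotic to $(2\pi m\operatorname{Var}\xi_1)^{-1/2}$. This holds uniformly in $n$, because the support is fixed and the masses are bounded below. For bounded $m$, the probability is bounded below for the same reason. Together with $t_0=\ell$, this gives
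$$t_m\rho^m=\Theta\big(n(m+1)^{-3/2}\big)\qquad\text{for all }m\geq0.\tag{4}$$
The asymptotic formula proves the limit in (b), and (4) proves the inequality.

By (4), $y(\rho)$ is finite, so it solves $y=\ell+\rho\phi(y)$. The right side is strictly convex for $y>0$ and tangent to the diagonal at $\tau$. Hence $y(\rho)=\tau$, and $Q$ is a probability law. The total weight of the steps is $\sum_gk_g\rho\tau^{k_g-1}=\rho\phi'(\tau)=1$. The weight of a step factors over its filled arguments, which proves (a). ⊠

*Proof of Lemma 3.* (a) A proper subformula of a formula of size $\kappa\geq1$ has smaller size. So the subformulas of size exactly $\kappa$ are disjoint. Replacing one of them by another formula of size $\kappa$ changes neither their positions nor the contents of the others. Group together the formulas that differ only in which member of $\Gamma$ occupies the leftmost position holding a member of $\Gamma$. These groups are the required classes.

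(b) Draw independent symbols, choosing each gate $g$ with probability $\rho\tau^{k_g-1}$ and each leaf label with probability $1/\tau$. These probabilities sum to one, and each is at least $n^{-O(1)}$. The sequence begins with the prefix notation of a given formula $F$ with probability $\rho^{|F|}/\tau$. So it begins with a formula of law $Q$.

Fix $\gamma\in\Gamma$. Its prefix notation has length $l=O(\kappa)$ and probability $p\geq n^{-O(\kappa)}$. Choose $c$ so that $\eta\leq p/(16l)$. If $m<l$, then $\eta m<1$ and the claim is trivial.

Otherwise the first $m$ symbols contain $\lfloor m/l\rfloor$ disjoint windows of length $l$. The number of windows that spell $\gamma$ is binomial, with mean at least $mp/(2l)\geq8\eta m$. By the Chernoff bound, it is at most $\eta m$ with probability at most $\exp(-\eta m)$.

Finally, condition on the initial formula having size $m$. By (4), this event has probability $\Omega(m^{-3/2})$. The formula is then uniform of size $m$ and includes the first $m$ symbols, and every window that spells $\gamma$ is one of its subformulas. ⊠
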